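\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\rk}{\mathrm{rk}_{\R}}
\newcommand{\rkp}{\mathrm{rk}_{\R_+}}
\newcommand{\rkq}{\mathrm{rk}_{\Q_+}}
\newcommand{\rkf}{\mathrm{rk}_{\F_+}}
\newcommand{\rkb}{\mathrm{rk}_{\mathcal{B}}}
\newcommand{\rkbin}{\mathrm{rk}_{\BB}}
\newcommand{\rkz}{\mathrm{rk}_{\Z_2}}
\newcommand{\fr}{\mathrm{frk}_{\mathcal{B}}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
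\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Nonnegative Factorization of Binary Matrices: Free Rank, Uniqueness and a Sharp Threshold for Irrationality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The free rank of a binary matrix is the order of its largest permutation submatrix. When it equals the nonnegative rank, the nonnegative rank factorization is unique and binary. We determine how far apart these two ranks can be before rational numbers stop being sufficient. If they differ by at most two, there is always a rational nonnegative rank factorization. In contrast, for every irrational real algebraic number $\alpha$ there is a binary matrix for which they differ by three, and whose nonnegative rank factorization is unique and generates the field $\Q(\alpha)$. We exhibit a $15\times10$ binary matrix of nonnegative rank $9$ over $\R$ and $10$ over $\Q$. The same construction, with no bound on the difference, shows that nonnegative rank is $\exists\R$-complete for binary matrices, and that testing uniqueness is $\forall\R$-complete.
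\end{abstract}

\section{Introduction}

The nonnegative rank of a nonnegative matrix $X$ is the least $R$ such that $X=WH$ for nonnegative matrices $W$ and $H$ of inner dimension $R$ \cite{cohen}. When $X$ is binary, one may also ask for binary factors. This gives the binary rank under ordinary arithmetic and the Boolean rank under logical arithmetic; see \cite{parnas} for a survey. Binary data do not always have optimal binary factors. Watson \cite{watson} found a binary matrix of binary rank $5$ and nonnegative rank $4$, where the saving comes from using the number $1/2$.

For general rational data, fractions are not enough either. Cohen and Rothblum \cite{cohen} asked whether the nonnegative ranks over $\Q$ and $\R$ always agree. They do when the nonnegative rank is at most three \cite{kubjas}, but Chistikov et al.\ \cite{chistikov} and Shitov \cite{shitov-easy} gave counterexamples. Shitov \cite{shitov-univ} went on to prove that every real number field can be required, and that computing the nonnegative rank is complete for the existential theory of the reals. All of these constructions use entries other than $0$ and $1$. We are not aware of an earlier binary matrix that requires irrational factors.

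Binary matrices come with a natural measure of rigidity. DeSantis, Skau, Truong and Alexandrov \cite{desantis} introduced the free rank and identified it with the order of the largest permutation submatrix. They proved that the Boolean rank factorization is unique when the free rank equals the Boolean rank. It follows that if the free rank equals the nonnegative rank, then the nonnegative rank factorization is unique and binary. We call the difference between the nonnegative rank and the free rank the \emph{defect}. When the defect is small, all but a few of the latent features are attached to a permutation submatrix, and one might expect some of this rigidity to remain.

In this work, we find the exact defect at which rationality is lost. A binary matrix of defect at most two has a rational nonnegative rank factorization, however large its rank is. At defect three, a binary matrix can have a unique nonnegative rank factorization that generates any prescribed real number field other than $\Q$. This happens even when its real, $\Z_2$, Boolean and nonnegative ranks all agree.

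In Section 2, we fix notation and state the known facts that we use. In Section 3, we treat small defect and prove the rationality result, Theorem \ref{thm:rational}. Three cases of its proof are placed in the Appendix. Section 4 contains the construction. Proposition \ref{prop:encode} encodes systems of sums and proportions as binary matrices, and Example \ref{ex:sqrt} gives a $15\times 10$ instance that forces $\sqrt2$. Theorem \ref{thm:universal} realizes every subset of $[0,1]^d$ defined by finitely many weak integer polynomial inequalities as a set of factorizations, and Theorem \ref{thm:three} is the result for defect three. In Section 5, we deduce the complexity of the nonnegative rank and of uniqueness for binary matrices of unrestricted defect.

\section{Definitions}

We follow the notation of \cite{desantis}. Let $\BB=\{0,1\}$. For $X\in\BB^{N,M}$, the real, $\Z_2$, Boolean and binary ranks are written $\rk$, $\rkz$, $\rkb$ and $\rkbin$. Inequalities between vectors or matrices are entrywise. The indicator vector of a set $I$ is $\chi_I$, and $|t|$ is the sum of the entries of a nonnegative vector $t$.

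\begin{definition}
A \emph{factorization of $X$ with $R$ terms} is an unordered list of $R$ nonnegative rank one matrices, called \emph{terms}, whose sum is $X$. It is \emph{over} a subfield $\F\subset\R$ if all entries of the terms lie in $\F$, and it \emph{generates} the smallest such field. The least number of terms in a factorization over $\F$ is $\rkf(X)$. A factorization with $\rkp(X)$ terms is a \emph{nonnegative rank factorization}.
\end{definition}

The terms of $X=WH$ are the products of the columns of $W$ with the corresponding rows of $H$. Uniqueness of the list of terms is therefore the usual uniqueness up to scaling and permutation. We take the characterization in \cite[Proposition 7]{desantis} as the definition of the free rank.

\begin{definition}
The \emph{free rank} $\fr(X)$ is the largest order of a permutation submatrix of $X$. The \emph{defect} of $X$ is $\rkp(X)-\fr(X)$.
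\end{definition}

By \cite[Sections 3 and 4]{desantis} and the definitions,
\[
\fr\le\rkb\le\rkp\le\rkq\le\rkbin
\qquad\text{and}\qquad
\rkz\le\rk\le\rkp .
\]
We also use the following facts, the first of which is standard.
\begin{itemize}
\item[(F1)] If a finite system of linear equations and weak or strict linear inequalities with rational coefficients has a real solution, then it has a rational one.
\item[(F2)] If $Y$ is a nonnegative rational matrix with $\rk(Y)\le2$, then $\rkq(Y)=\rk(Y)$ \cite{cohen}.
\item[(F3)] If $Y$ is binary and $\rkp(Y)\le3$, then $\rkbin(Y)=\rkp(Y)$ \cite[Theorem 2]{watson}.
\end{itemize}

Suppose that the leading $n\times n$ block of $X$ is the identity. On this block, a term is diagonal and has rank at most one, so it has at most one nonzero entry. Every term is thus of one of the following kinds.
\begin{itemize}
\item A \emph{term at $i$}, for $i\le n$, is positive at $(i,i)$. It vanishes on the other leading rows and columns.
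\item A \emph{right term} vanishes on the first $n$ columns.
\item A \emph{lower term} vanishes on the first $n$ rows.
\end{itemize}
A term that is both right and lower may be counted as either. Every factorization has at least one term at each $i\le n$.

\section{Rank relations}

In this section, we compare $\rkp$, $\rkq$ and $\rkbin$ when the defect is small. We begin by transferring Boolean uniqueness to nonnegative factorizations. As in \cite[Lemma 4]{watson}, the argument looks at entries that are covered by only one term.

\begin{proposition}\label{prop:zero}
Let $X$ be binary with $\rkb(X)=\rkp(X)$. If the Boolean rank factorization of $X$ is unique, then the nonnegative rank factorization is unique and its terms are binary. In particular, this holds when $X$ has defect zero.
\end{proposition}

\begin{proof}
The supports of the terms of a nonnegative rank factorization are rectangles that form a Boolean rank factorization. Each row of each rectangle contains an entry that lies in no other rectangle, since otherwise we could delete that row from the rectangle and obtain a different Boolean factorization. At such an entry the term equals $1$. So the nonzero rows of a term are proportional and all have maximum $1$, which makes them equal. The same holds for columns. Each term is therefore the indicator of its support. At defect zero we have $\fr(X)=\rkb(X)=\rkp(X)$, and the first equality implies Boolean uniqueness by \cite[Theorem 5]{desantis}.
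\end{proof}

Both conclusions can fail at defect one.

\begin{example}\label{ex:half}
The matrix $X=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ has defect one, and $XI=IX$ are different factorizations. Next, let $D$ be the $4\times6$ vertex-edge incidence matrix of $K_4$ with a row of ones added. Then $\rkp(D)=4$ and $\rkbin(D)=5$; see \cite{watson} and \cite[Example 4]{desantis}. Three vertices and the edges joining them to the fourth give an identity submatrix, so $D$ has defect one by Proposition \ref{prop:zero}. The block diagonal sum of two copies of $D$ has defect two, nonnegative rank $8$ and binary rank $10$.
\end{example}

What survives is rationality.

\begin{theorem}\label{thm:rational}
Let $X\in\BB^{N,M}$. If $\rkp(X)\le\fr(X)+2$, then $\rkq(X)=\rkp(X)$.
\end{theorem}

\begin{proof}
By (F3) we may assume that $\rkp(X)=n+2$ with $n\ge2$. Permute $X$ so that its leading $n\times n$ block is the identity, and write $c_i$ and $b_i^\top$ for its $i$th column and row. Fix a nonnegative rank factorization. After we choose one term at each $i\le n$, two terms remain. Up to transposition and reordering, they are
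\begin{itemize}
\item[(a)] two more terms at $n$,
\item[(b)] one more term at $n-1$ and one more at $n$,
\item[(c)] one more term at $n$ and a right term,
\item[(d)] two right terms, or
\item[(e)] a right term and a lower term.
\end{itemize}
In case (a), the term at $i<n$ is the only one that meets row $i$ or column $i$, so it equals $c_ib_i^\top$. The three terms at $n$ then sum to a binary matrix, and (F3) finishes the proof.

Suppose that there are exactly two terms at $i$, with sum $Y$. By minimality, $Y$ has rank two. Let $c$ and $h^\top$ be its $i$th column and row. Since $Y_{ii}=1$,
\begin{equation}\label{eq:split}
Y=ch^\top+xy^\top,\qquad x,y\ne0,\qquad x_i=y_i=0 .
\end{equation}
Both terms are positive at $(i,i)$, so a row of $Y$ that vanishes in column $i$ is zero. Hence $\supp x\subset\supp c$, and likewise $\supp y\subset\supp h$. If $y$ does not take both signs, we may assume $y\ge0$. With $\lambda=\min\{x_r/c_r:c_r>0\}$ we get
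\[
Y=c(h+\lambda y)^\top+(x-\lambda c)y^\top .
\]
Here $x-\lambda c\ge0$, and $h+\lambda y$ is a positive multiple of a row of $Y$. So the two terms can be replaced by a term at $i$ and a right term. In the same way, if $x$ does not take both signs, they can be replaced by a term at $i$ and a lower term.

In case (b), take $i=n-1$. Then $c=c_i$ and $h=b_i$ are binary, and $Y\le X$ gives $xy^\top\le0$. Thus $y$ does not take both signs, and the replacement leads to case (c). In case (c), the replacement with $i=n$ leads to (d) or (e), unless each of $x$ and $y$ takes both signs. Case (d), case (e) and this remaining part of case (c) are Lemmas \ref{lem:d}, \ref{lem:e} and \ref{lem:c} of the Appendix.
\end{proof}

Table \ref{table} collects these results and the one proved in the next section.

\begin{table}[ht]
\centering
\begin{tabular}{|c||l|l|}
\hline
Defect & Nonnegative rank factorizations of a binary matrix & Source\\
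\hline\hline
$0$ & unique and binary & Proposition \ref{prop:zero}\\
$1,2$ & a rational one exists, a binary one need not & Theorem \ref{thm:rational}, Example \ref{ex:half}\\
$3$ & may be unique and generate any real $\Q(\alpha)\ne\Q$ & Theorem \ref{thm:three}\\
\hline
\end{tabular}
\caption{Dependence on the defect. Here $\alpha$ is algebraic.}
\label{table}
\end{table}

\section{Uniqueness, irrationality and geometry}

When $\rk(X)=\rkp(X)$, nonnegative rank factorizations correspond to simplicial cones that contain the rows of $X$ and lie in the nonnegative part of the row space; see \cite{tam} and \cite[Theorem 4]{desantis}. In our matrices, most rays of this cone are attached to an identity block, and the remaining $d+2$ rays describe a simplex around a cube of dimension $d+1$. All but one of the facets of the simplex are fixed. The last facet can pivot about a vertex of the cube, and its normal vector $t$ is shared by every row of $X$. We can therefore multiply by the entries of $t$ as often as we like without raising the defect above $d+2$.

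\subsection{Proportional systems}

\begin{definition}
Let $d\ge1$. A \emph{proportional system} $\Sigma$ has finitely many variables $y_i\ge0$, each with a \emph{sort} in $\{0,\dots,d\}$, and one unknown vector $t\in\R_+^{d+1}$ with $|t|\le1$. For a set $I$ of variables, let $y(I)\in\R_+^{d+1}$ be the vector whose $j$th entry is the sum of the variables of sort $j$ in $I$. There are finitely many constraints, each of one of the forms
\begin{itemize}
\item[(E)] $\sum_{i\in I}y_i=1$, where all variables in $I$ have the same sort,
\item[(L)] $\sum_{i\in I}y_i\le1$,
\item[(P)] $y(I)=\lambda t$ for some $\lambda\in[0,1]$.
\end{itemize}
We require that every variable occurs in a constraint (E). We also require, for each $j$, that every nonnegative solution of the constraints (E) of sort $j$ is positive on some variable of sort $j$ that occurs in a constraint (P).
\end{definition}

By the last requirement, all entries of $t$ are positive in every solution.

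Let $\Omega\subset\{0,1\}^{d+1}$ consist of the points $\mathbf0$, $\mathbf1$, $e_j$ and $\mathbf1-e_j$ for $0\le j\le d$. We view row vectors indexed by $\Omega$ as functions on $\Omega$. Let $x_j$ be the $j$th coordinate function, and write $\eta\cdot x=\sum_j\eta_jx_j$. Let $o$ be the function that is $0$ at $\mathbf0$ and $1$ elsewhere. The affine functions on $\Omega$ form a space of dimension $d+2$.

\begin{definition}
The binary matrix $X(\Sigma)$ has one column for each variable, one column for an extra symbol $*$, and one column for each point of $\Omega$. Its rows are
\begin{enumerate}
\item $(\chi_{\{i\}}\mid 1)$ for each variable $i$, and $(\chi_{\{*\}}\mid o)$;
\item $(\chi_I\mid x_j)$ for each constraint (E) of sort $j$, $(\chi_I\mid 1)$ for each constraint (L), and $(\chi_{I\cup\{*\}}\mid o)$ for each constraint (P);
\item $(0\mid 1-x_j)$ for $0\le j\le d$, and $(0\mid 1)$.
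\end{enumerate}
\end{definition}

If $\Sigma$ has $n-1$ variables, then the leading $n\times n$ block of $X(\Sigma)$ is the identity.

\begin{proposition}\label{prop:encode}
Let $\Sigma$ be a proportional system with $n-1$ variables, $X=X(\Sigma)$ and $R=n+d+2$. Then $\rkz(X)=\rk(X)=R\le\rkb(X)$. The factorizations of $X$ with $R$ terms are in bijection with the solutions $(t,y)$ of $\Sigma$, and the factorization that corresponds to $(t,y)$ generates $\Q(t,y)$.
\end{proposition}

\begin{proof}
Take the rows of the first group, followed by $(0\mid1)$ and the rows $(0\mid1-x_j)$. Take the first $n$ columns, followed by $\mathbf1$ and the points $\mathbf1-e_j$. This $R\times R$ submatrix is upper triangular with unit diagonal. Its determinant is $1$, and no all-ones rectangle contains two of its diagonal entries. So the three ranks are at least $R$. By subtracting rows of the first group, every other row can be brought to the form $(0\mid f)$ with $f$ affine. Thus $\rk(X)=\rkz(X)=R$, and $(0\mid f)$ lies in the row space exactly when $f$ is affine.

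\emph{From a factorization to a solution.} Consider a factorization with $R$ terms. Since $R=\rk(X)$, the rows of every term lie in the row space of $X$. The third group of rows has rank $d+2$, so at least $d+2$ terms meet it, and these are right terms. Hence there are exactly $d+2$ right terms and one term at each of the $n$ leading indices. The rows of the right terms are multiples of $d+2$ nonnegative affine functions, which generate a cone $\C$. The term at $i$ is column $i$ of $X$ times a row $(\chi_{\{i\}}\mid g_i)$ with $g_i\ge0$. Consequently,
\begin{equation}\label{eq:residual}
f-\sum_{i\in I}g_i\in\C\qquad\text{for every row $(\chi_I\mid f)$ of $X$.}
\end{equation}

In particular $1-x_j\in\C$. A generator that is used to express $1-x_j$ must vanish at $\mathbf1$ and at $\mathbf1-e_k$ for all $k\ne j$. Being affine, it is a multiple of $1-x_j$. So $\C$ is generated by $1-x_0,\dots,1-x_d$ and one further function $\kappa$. As each $1-x_j$ is positive at $\mathbf0$,
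\begin{equation}\label{eq:pivot}
\text{every function in $\C$ that vanishes at $\mathbf0$ is a nonnegative multiple of $\kappa$.}
\end{equation}

Let $i$ be a variable of sort $j$. By \eqref{eq:residual}, $1-g_i\in\C$, so $g_i$ is affine. Since $i$ occurs in a constraint (E), we also have $0\le g_i\le x_j$. Thus $g_i$ vanishes at $\mathbf0$ and at $e_k$ for $k\ne j$, and $g_i=y_ix_j$ for some $y_i\ge0$. Similarly, $o-g_*$ is affine and lies between $0$ and $o$. Evaluating at $\mathbf0$, $e_j$ and $\mathbf1$ shows that $o-g_*=t\cdot x$ with $t\ge0$ and $|t|\le1$.

We check that $(t,y)$ solves $\Sigma$. For a constraint (L), evaluate \eqref{eq:residual} at $\mathbf1$. For a constraint (P), both $t\cdot x$ and $(t-y(I))\cdot x$ lie in $\C$, so both are nonnegative multiples of $\kappa$. As $y(I)\ge0$, this gives $y(I)=\lambda t$ with $\lambda\in[0,1]$.

For a constraint (E) of sort $j$, we have $(1-\sum_{i\in I}y_i)x_j\in\C$. By \eqref{eq:pivot} the constraint holds unless $\kappa$ is a multiple of $x_j$. Call $j$ exceptional if $\kappa$ is a multiple of $x_j$; at most one sort is exceptional. For every other sort $k$, the constraints (E) of sort $k$ and all constraints (P) hold, so $t_k>0$. Such a $k$ exists because $d\ge1$. By \eqref{eq:pivot}, $\kappa$ is then a positive multiple of $t\cdot x$, so it is not a multiple of any $x_j$ with $j\neq k$. Hence no sort is exceptional, and $(t,y)$ is a solution. It determines the $g_i$ and the generators of $\C$. These generators are linearly independent, so it determines all the terms.

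\emph{From a solution to a factorization.} Given a solution, put $g_i=y_ix_j$ for $i$ of sort $j$, and $g_*=o-t\cdot x$. These functions are nonnegative. Put $\hat t=t/|t|$, and let $\C$ be generated by $\hat t\cdot x$ and the functions $1-x_j$. It suffices to check \eqref{eq:residual}. The left side is $0$ for a row (E), it is $(1-\lambda)\,t\cdot x$ for a row (P), and it is $t\cdot x$ for the row $(\chi_{\{*\}}\mid o)$. The rows $(0\mid 1-x_j)$ are generators. For every remaining row the left side is $1-\eta\cdot x$ with $\eta\ge0$ and $|\eta|\le1$, and
\[
1-\eta\cdot x=(1-|\eta|)\,\hat t\cdot x+\sum_{j=0}^d\bigl(\eta_j+(1-|\eta|)\hat t_j\bigr)(1-x_j)\in\C .
\]
These formulas put all entries of the terms in $\Q(t,y)$. Conversely, $y_i=g_i(\mathbf1)$ and $1-t_j=g_*(e_j)$ are entries of terms.
\end{proof}

\begin{example}\label{ex:sqrt}
Let $d=1$, let $y_1,y_2$ have sort $0$, and let $y_3,y_4,y_5$ have sort $1$. Impose
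\[
y_1+y_2=1,\qquad y_3+y_4+y_5=1,\qquad y_2+y_4+y_5\le1,
\]
and the constraints (P) for $\{1,3\}$, $\{2,4\}$ and $\{2,5\}$. With $\Omega$ ordered as $00,10,01,11$,
\[
X=\left[\begin{array}{cccccc|cccc}
1&0&0&0&0&0&1&1&1&1\\
0&1&0&0&0&0&1&1&1&1\\
0&0&1&0&0&0&1&1&1&1\\
0&0&0&1&0&0&1&1&1&1\\
0&0&0&0&1&0&1&1&1&1\\
0&0&0&0&0&1&0&1&1&1\\ \hline
1&1&0&0&0&0&0&1&0&1\\
0&0&1&1&1&0&0&0&1&1\\
0&1&0&1&1&0&1&1&1&1\\
1&0&1&0&0&1&0&1&1&1\\
0&1&0&1&0&1&0&1&1&1\\
0&1&0&0&1&1&0&1&1&1\\ \hline
0&0&0&0&0&0&1&0&1&0\\
0&0&0&0&0&0&1&1&0&0\\
0&0&0&0&0&0&1&1&1&1
\end{array}\right].
\]
The first constraint (P) gives $y_1+y_3\le|t|\le1$. The five variables sum to $2$, so both this inequality and the constraint (L) are tight. Hence $y_2=y_3=s$ and $t=(1-s,s)$ for some $s\in(0,1)$. The other two constraints (P) give $y_4=y_5=s^2/(1-s)$. The second equation now reads $2s^2=(1-s)^2$, so $s=\sqrt2-1$. These values do solve the system, since $s/(1-s)\le1$. By Proposition \ref{prop:encode}, $X$ has exactly one factorization with $9$ terms, and it generates $\Q(\sqrt2)$. As $X$ has $10$ columns,
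\[
\rkz(X)=\rk(X)=\rkb(X)=\rkp(X)=9,\qquad \rkq(X)=\rkbin(X)=10 .
\]
\end{example}

\subsection{Universality of the factorizations}

We now pass from proportional systems to polynomial inequalities, by the standard device of introducing one variable for each monomial.

\begin{theorem}\label{thm:universal}
Let $d\ge1$, and let $Z$ be the set of points of $[0,1]^d$ that satisfy finitely many given weak polynomial inequalities with integer coefficients. There are a binary matrix $X$ and an integer $R$ such that
\begin{enumerate}
\item $\rkz(X)=\rk(X)=R\le\rkb(X)$ and $\fr(X)\ge R-d-2$;
\item the factorizations of $X$ with $R$ terms are in bijection with $Z$, and the one that corresponds to $z$ generates $\Q(z_1,\dots,z_d)$.
\end{enumerate}
If $d=1$, then $X$ has $R+1$ columns. If the degrees are bounded by a constant and $d$ and the coefficients are given in unary, then $X$ can be computed in polynomial time.
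\end{theorem}

\begin{proof}
Put $t_j=(1+z_j)/(4d)$ for $1\le j\le d$, and $t_0=1-t_1-\dots-t_d\ge1/2$. Substituting $z_j=4dt_j-1$ identifies $Z$ with a set
\[
Z'=\{t\in\R_+^{d+1}:|t|=1,\ Q_1(t)\ge0,\dots,Q_\ell(t)\ge0\},
\]
where the $Q_k$ have integer coefficients. We include the polynomials $4dt_j-1$, $0\le j\le d$, among them. Let $\delta$ be their largest degree.

Take a variable $\xi_m\in[0,1]$ for each monomial $m$ in $t_0,\dots,t_d$ of degree at most $\delta$. Let $Q_k[\xi]$ be the linear form obtained from $Q_k$ by replacing each monomial $m$ with $\xi_m$. Consider the linear system
\begin{equation}\label{eq:linear}
\xi_1=1,\qquad \sum_{j=0}^d\xi_{mt_j}=\xi_m\quad(\deg m<\delta),\qquad Q_k[\xi]\ge0\quad(1\le k\le\ell).
\end{equation}

We first rewrite \eqref{eq:linear} using only nonnegative variables and equations which say that a set of variables sums to $1$. The complement $\bar\zeta$ of a variable $\zeta$ is defined by $\zeta+\bar\zeta=1$, and we introduce it for every $\xi_m$. A copy $\zeta'$ of $\zeta$ is defined by $\zeta'+\bar\zeta=1$. For a positive integer $K$, we obtain $\zeta/K$ by requiring that $K$ copies of a new variable, together with $\bar\zeta$, sum to $1$. Keep the equation $\xi_1=1$, and split the other equations into pairs of inequalities. By replacing $-\xi_m$ with $\bar\xi_m-1$ and adding multiples of $\xi_1=1$, each inequality takes the form $\sum_ik_i\zeta_i\le K$ with positive integers $k_i$ and $K$. We impose it by requiring that $k_i$ copies of $\zeta_i/K$ for each $i$, together with a slack variable, sum to $1$. The nonnegative solutions of the new equations are in bijection with the solutions of \eqref{eq:linear}, and every added variable is an affine function of $\xi$ with rational coefficients.

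Now let the constraints (E) of $\Sigma$ be $d+1$ disjoint copies of these equations, one of each sort. We mark the sort by a superscript. Add the constraints (L)
\[
\xi_m^{(j)}+\bar\xi_m^{(k)}\le1\qquad\text{for all $m$ and all $j\ne k$},
\]
which say exactly that the copies agree. For each $m$ of degree less than $\delta$, add the constraint (P) for the set $\{\xi^{(j)}_{mt_j}:0\le j\le d\}$. The equations of sort $j$ alone imply $\xi^{(j)}_{t_j}\ge1/(4d)$, so $\Sigma$ is a proportional system.

In a solution of $\Sigma$, the numbers $\xi_{t_j}$ sum to $1$. The constraint (P) for $m=1$ therefore forces $|t|=1$ and $t_j=\xi_{t_j}$. The other constraints (P), together with \eqref{eq:linear}, give $\xi_{mt_j}=\xi_mt_j$. By induction $\xi_m=m(t)$ for all $m$, and so $t\in Z'$. Conversely, each $t\in Z'$ gives a solution through $\xi_m=m(t)$. Thus the solutions of $\Sigma$ are in bijection with $Z$, and $\Q(t,y)=\Q(z_1,\dots,z_d)$. Both claims follow from Proposition \ref{prop:encode} with $X=X(\Sigma)$.

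If $d=1$, then $|\Omega|=4$ and $X$ has $n+4=R+1$ columns. For bounded $\delta$, the number of monomials and all the integers $k_i$ and $K$ are polynomial in the input size, and $|\Omega|\le 2d+4$.
\end{proof}

The case $d=1$ shows that Theorem \ref{thm:rational} is sharp. It cannot be extended to defect three even if $\Q$ is replaced by number fields of bounded degree.

\begin{theorem}\label{thm:three}
For every irrational real algebraic number $\alpha$, there are a binary matrix $X$ and an integer $R$ with
\[
\rkz(X)=\rk(X)=\rkb(X)=\rkp(X)=R,\qquad \fr(X)=R-3,
\]
such that the nonnegative rank factorization of $X$ is unique and generates $\Q(\alpha)$. For every subfield $\F\subset\R$, we have $\rkf(X)=R$ if $\alpha\in\F$, and $\rkf(X)=R+1$ otherwise.
\end{theorem}

\begin{proof}
After a rational affine change of variable, which preserves $\Q(\alpha)$, we may assume that $\alpha$ is the only root in $[0,1]$ of an integer polynomial $f$. Apply Theorem \ref{thm:universal} with $d=1$ to the inequalities $f\ge0$ and $-f\ge0$. Then $X$ has exactly one factorization with $R=\rk(X)$ terms, and it generates $\Q(\alpha)$. This gives the four ranks. The formula for $\rkf(X)$ follows because $X$ has $R+1$ columns. Finally, $\fr(X)\ge R-3$, and Theorem \ref{thm:rational} rules out a larger value.
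\end{proof}

The closest earlier result is Shitov's universality theorem \cite{shitov-univ}, which is the model for the statement of Theorem \ref{thm:universal}. Its proof writes polynomial equations into a matrix with unknown entries, and then removes the unknowns with gadgets built from a $4\times4$ matrix of rank three and nonnegative rank four. That matrix, which is also Example 3 of \cite{desantis}, records the functions $x_j$ and $1-x_j$ on the square, so our case $d=1$ starts from the same configuration. Shitov uses a new copy of it for each occurrence of an unknown, and his matrices have general rational entries. Here a single square serves all occurrences, and the coefficients are stored in the pattern of ones. This keeps the matrix binary and the defect equal to three.

\section{Complexity of the rank and of uniqueness}

The class $\exists\R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. Their complements form the class $\forall\R$. The following problem, called ETR-INV, is $\exists\R$-complete \cite[Theorem 7]{abrahamsen}: decide whether a system of equations of the forms $a=1$, $a+b=c$ and $ab=1$ has a solution with all variables in $[1/2,2]$.

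\begin{corollary}
Consider binary matrices $X$ of unrestricted defect.
\begin{enumerate}
\item Given $X$ and $R$, deciding whether $\rkp(X)\le R$ is $\exists\R$-complete.
\item Given $X$ and a rational factorization with $\rk(X)$ terms, deciding whether it is the only nonnegative rank factorization is $\forall\R$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
The first problem is in $\exists\R$ by its definition. In the second, the given terms are linearly independent. So uniqueness fails exactly when some factorization with $\rk(X)$ terms has a term that differs from all the given ones, which is an existential condition.

For hardness, write each variable of an ETR-INV instance as $(1+3z_j)/2$. This gives equations $P_k(z)=0$ on $[0,1]^d$, of degree at most two and with bounded integer coefficients. Theorem \ref{thm:universal} proves the first claim. For the second, apply the theorem to
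\[
\{(s,z)\in[0,1]^{d+1}:\ s(1-s)=0,\ z_j\le s\text{ for all }j,\ sP_k(z)=0\text{ for all }k\}.
\]
This set contains the origin, and it contains another point exactly when the instance is solvable. The factorization at the origin is rational, and the formulas in the proof of Proposition \ref{prop:encode} compute it in polynomial time.
\end{proof}

\section{Appendix}

Here we complete the proof of Theorem \ref{thm:rational}, keeping its notation. Thus $X$ is binary, $\rkp(X)=n+2$, and the leading $n\times n$ block is the identity. Put
\[
S=X-\sum_{i=1}^nc_ib_i^\top .
\]
This is an integer matrix. It is nonzero, since otherwise $\rkp(X)\le n$.

\subsection{Proof for two right terms}

\begin{lemma}\label{lem:d}
In case (d), $\rkq(X)\le n+2$.
\end{lemma}

\begin{proof}
Let $C$ have columns $c_1,\dots,c_n$ and let $B$ have rows $b_1^\top,\dots,b_n^\top$. Write the sum of the right terms as $UG$ with $U\in\R_+^{N,2}$ and $G\in\R_+^{2,M}$. If $A$ consists of the first $n$ rows of $U$, then $X=C(B-AG)+UG$. So the system
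\begin{equation}\label{eq:d}
A,U,G\ge0,\qquad AG\le B,\qquad (U-CA)G=S
\end{equation}
has a real solution. From now on we treat $A$, $U$ and $G$ as independent unknowns. Any rational solution of \eqref{eq:d} gives the required factorization by the same formula. By (F1), it is enough to find a solution in which $G$ is rational.

Suppose that $G$ and $S$ have the same row space. This space is rational and has dimension at most two, so its nonnegative vectors form a cone with at most two generators, which can be taken rational. Hence $G=QG'$ with $Q\in\R_+^{2,2}$ and $G'\ge0$ rational, and $(AQ,UQ,G')$ is a solution.

Otherwise $G$ has rank two and $S=sz^\top$ with $s$ and $z$ rational. Then $z^\top=\lambda^\top G$ and $U-CA=s\lambda^\top$ for some $\lambda\in\R^2$. By rescaling or swapping the rows of $G$, and negating $s$ and $z$ if needed, we may assume that $\lambda$ is $(1,0)$, $(1,-1)$ or $(1,1)$. In the first two cases, replace the rows of $G$ by the positive and negative parts of $z$. This does not increase $G$ and does not change $\lambda^\top G$, so we are done.

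Let $\lambda=(1,1)$. Column $j$ of $G$ is then $G_j=z_j(\theta_j,1-\theta_j)^\top$ with $\theta_j\in[0,1]$. Let $J$ be the set of columns with two positive entries. If $J$ is empty, then $G$ is rational. Otherwise choose $k\in J$ with $z_k$ largest, and replace $\theta_j$ by $\theta=\theta_k$ for all $j\in J$. The vector $AG_j$ becomes $(z_j/z_k)AG_k$. Its entries are at most $1$ and its support is unchanged. Since the column $B_j$ is binary, we still have $AG_j\le B_j$, and \eqref{eq:d} still holds.

Now $G$ depends only on $\theta\in(0,1)$. Put $A'=A\diag(\theta,1-\theta)$, with columns $a_1'$ and $a_2'$, and $U'=U\diag(\theta,1-\theta)$. Then \eqref{eq:d} says that $A',U'\ge0$, that $U'-CA'=s\,(\theta,1-\theta)$, and that each column with $z_j>0$ satisfies
\[
z_j(a_1'+a_2')\le B_j,\qquad z_ja_1'\le\theta B_j\qquad\text{or}\qquad z_ja_2'\le(1-\theta)B_j,
\]
according as $j\in J$, $\theta_j=1$ or $\theta_j=0$. These conditions are linear in $(\theta,A',U')$, so (F1) gives a rational solution with $0<\theta<1$.
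\end{proof}

\subsection{Proof for a right term and a lower term}

\begin{lemma}\label{lem:e}
In case (e), $\rkq(X)\le n+2$.
\end{lemma}

\begin{proof}
Write the right term as $uv^\top$ and the lower term as $pq^\top$, with $\max v=\max p=1$. Let $V=\supp v$, $P=\supp p$, $\bar v=\chi_V-v$ and $\bar p=\chi_P-p$. The term at $i$ is $(c_i-q_ip)(b_i-u_iv)^\top$. If $u_i>0$, then $u_i\le1$ and $b_i\ge\chi_V$, since $b_i$ is binary. We may then move $(1-u_i)(c_i-q_ip)v^\top$ from the term at $i$ to the right term, which makes $u_i=1$. We treat $q_i$ in the same way. Thus
\begin{equation}\label{eq:eX}
X=\sum_{i=1}^n(c_i-\beta_ip)(b_i-a_iv)^\top+uv^\top+pq^\top
\end{equation}
with $a_i,\beta_i\in\{0,1\}$, $b_i\ge a_i\chi_V$ and $c_i\ge\beta_i\chi_P$. We fix $a_i$, $\beta_i$, $P$ and $V$. It suffices to find a rational solution $(u,v,p,q)$ of \eqref{eq:eX} with $u,q\ge0$, $0\le v\le\chi_V$ and $0\le p\le\chi_P$.

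Let $T=X-\sum_i(c_i-\beta_i\chi_P)(b_i-a_i\chi_V)^\top$. After expanding, \eqref{eq:eX} becomes
\begin{equation}\label{eq:eT}
T=\alpha\bar v^\top+\bar p\gamma^\top+m\bar p\bar v^\top+uv^\top+pq^\top,
\end{equation}
where $\alpha=\sum_ia_i(c_i-\beta_i\chi_P)$, $\gamma=\sum_i\beta_i(b_i-a_i\chi_V)$ and $m=\sum_ia_i\beta_i$ are nonnegative and integral. So $T$ is an integer matrix with $0\le T\le X$, and it is binary. Another form of the same equation is
\begin{equation}\label{eq:eS}
S=(u-\alpha-m\bar p)v^\top+p(q-\gamma-m\chi_V)^\top .
\end{equation}

Fix indices $\rho$ and $\sigma$ with $p_\rho=v_\sigma=1$. Call a pair $(p,v)$ \emph{admissible} if its entries lie in $[0,1]$, its supports are $P$ and $V$, $p_\rho=v_\sigma=1$, and $S=xv^\top+py^\top$ for some real $x$ and $y$. For an admissible pair, \eqref{eq:eS} has real solutions $(u,q)$. Replacing $(u,q)$ by $(u+\lambda p,q-\lambda v)$ shows that $u_\rho$ can take any real value. Column $\sigma$ and row $\rho$ of \eqref{eq:eT} give
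\[
u_r=T_{r\sigma}-\gamma_\sigma\bar p_r-q_\sigma p_r,\qquad
q_j=T_{\rho j}-\alpha_\rho\bar v_j-u_\rho v_j,\qquad
u_\rho+q_\sigma=T_{\rho\sigma}.
\]
Hence $u\ge0$ if and only if $q_\sigma\le\varphi(p)$, and $q\ge0$ if and only if $u_\rho\le\psi(v)$, where
\[
\varphi(p)=\min_{r\in P}\frac{T_{r\sigma}-\gamma_\sigma(1-p_r)}{p_r},\qquad
\psi(v)=\min_{j\in V}\frac{T_{\rho j}-\alpha_\rho(1-v_j)}{v_j}.
\]
So a nonnegative solution $(u,q)$ exists exactly when
\begin{equation}\label{eq:feasible}
\varphi(p)+\psi(v)\ge T_{\rho\sigma}.
\end{equation}
Both $\varphi(p)$ and $\psi(v)$ are at most $T_{\rho\sigma}$, so \eqref{eq:feasible} makes both nonnegative. Our original pair satisfies \eqref{eq:feasible}. By (F1), it remains to find a rational admissible pair that does.

\emph{Suppose that $S$ has rank one.} Then $x$ is a multiple of $p$, or $y$ is a multiple of $v$. By symmetry assume the former. Then $p$ spans the column space of $S$, so $p$ is rational and $(p,\chi_V)$ is admissible. If $T_{\rho j}=0$ for some $j\in V$, then $\psi(v)\le0=\psi(\chi_V)$. Otherwise $\psi(v)\le1=\psi(\chi_V)$. In both cases $(p,\chi_V)$ satisfies \eqref{eq:feasible}.

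\emph{Suppose that $S$ has rank two.} Then $p$ lies on the line of vectors in the column space of $S$ whose entry $\rho$ is $1$. Let $p(\tau)$ be an affine parametrization of this line with rational coefficients, and let $p=p(\tau^*)$. The projection $I-p(\tau)e_\rho^\top$ has kernel spanned by $p(\tau)$, so
\[
S(\tau)=(I-p(\tau)e_\rho^\top)S
\]
has rank one for every $\tau$. The rows of $S(\tau^*)$ are multiples of $v^\top$. Choose a nonzero one, and let $v(\tau)^\top$ be the same row of $S(\tau)$ divided by its entry in column $\sigma$. Then $v(\tau^*)=v$, and near $\tau^*$ the matrix $S$ has the form $xv(\tau)^\top+p(\tau)y^\top$. If $\tau^*$ is rational we are done, so assume that it is not.

Call a function \emph{fractional linear} if it is a quotient of rational polynomials of degree at most one whose denominator is nonzero at $\tau^*$. Such a function is either identically zero or nonzero at the irrational point $\tau^*$. Its sign is therefore constant near $\tau^*$. This applies to every rational affine function of $p(\tau)$. It also applies to every rational affine function of $v(\tau)$, because the entries of $v(\tau)$ have a common denominator. So near $\tau^*$ the pair $(p(\tau),v(\tau))$ is admissible, the entries of each vector keep their order, and the numerators in $\varphi$ and $\psi$ remain nonnegative.

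If $T_{r\sigma}=0$ for some $r\in P$, then the corresponding numerator is also nonpositive, and $\varphi(p(\tau))=0$ near $\tau^*$. Otherwise $\varphi(p(\tau))=\gamma_\sigma+(1-\gamma_\sigma)/p_r(\tau)$ near $\tau^*$ for one fixed $r$. In both cases $\varphi(p(\tau))$ is fractional linear near $\tau^*$, and in the same way so is $\psi(v(\tau))$. Thus $\varphi+\psi-T_{\rho\sigma}$ is locally a quotient whose numerator is a rational polynomial of degree at most two and whose denominator is nonzero at $\tau^*$.

If this numerator is identically zero or is nonzero at $\tau^*$, then \eqref{eq:feasible} holds on a neighborhood of $\tau^*$. Otherwise $\tau^*$ is a simple root, since a double root of a rational quadratic is rational, and \eqref{eq:feasible} holds on an interval on one side of $\tau^*$. In each case it holds at a rational $\tau$ near $\tau^*$.
\end{proof}

\subsection{Proof for a repeated diagonal term and a right term}

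We first record a fact about rank one corrections. The rank two criterion in its proof is the classical one of Wedderburn rank reduction.

\begin{lemma}\label{lem:bilinear}
Let $S$ be a nonzero rational matrix, and let $\Pi_1$ and $\Pi_2$ be polytopes with rational vertices. If $\rk(S-\mu v^\top)\le1$ for some $(\mu,v)\in\Pi_1\times\Pi_2$, then this holds for a rational pair in $\Pi_1\times\Pi_2$.
\end{lemma}

\begin{proof}
We have $\rk(S)\le2$. If $\rk(S)=1$, the condition says that $\mu$ lies in the column space of $S$ or $v$ lies in its row space, and (F1) applies. If $\rk(S)=2$, then both memberships are necessary, and we intersect the polytopes with these rational spaces. Write $S=S_1S_2^\top$ with rational matrices $S_1,S_2$ of two columns each, and put $\mu=S_1\xi$ and $v=S_2\eta$. Then $S-\mu v^\top=S_1(I-\xi\eta^\top)S_2^\top$, so the condition is $\eta^\top\xi=1$.

By bilinearity, $1$ is a convex combination of the values of $\eta^\top\xi$ at pairs of vertices. So one pair of vertices has value at most $1$ and one has value at least $1$. Join these two pairs by two segments, moving one argument at a time. On each segment $\eta^\top\xi$ is affine with rational coefficients, so it equals $1$ at a rational point of one of them.
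\end{proof}

\begin{lemma}\label{lem:c}
In case (c), if each of the vectors $x$ and $y$ in \eqref{eq:split} takes both signs, then $\rkq(X)\le n+2$.
\end{lemma}

\begin{proof}
Write the right term as $uv^\top$ with $\max v=1$, and let $V=\supp v$. By the transfer used in Lemma \ref{lem:e}, we may assume that the term at each $i<n$ is $c_i(b_i-a_iv)^\top$ with $a_i\in\{0,1\}$ and $b_i\ge a_i\chi_V$. This does not change the sum of the two terms at $n$, which is
\[
Y=c_n(b_n-u_nv)^\top+xy^\top .
\]
If $y_j\ne0$, then $x_ry_j>0$ for some $r$. The support conditions after \eqref{eq:split} give $(c_n)_r=(b_n)_j=1$, so $1\ge Y_{rj}>1-u_nv_j$. Hence $\supp y\subset V$ and $u_n>0$. The latter implies $b_n\ge\chi_V$.

Let $\alpha=\sum_{i<n}a_ic_i$ and $T=X-\sum_{i<n}c_i(b_i-a_i\chi_V)^\top$. Then
\begin{equation}\label{eq:cT}
T=\alpha(\chi_V-v)^\top+uv^\top+Y=S+c_nb_n^\top+\alpha\chi_V^\top .
\end{equation}
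As before, $T$ is binary. Comparing the two expressions gives
\begin{equation}\label{eq:cS}
S=xy^\top+\mu(u)v^\top,\qquad\text{where }\mu(u)=u-u_nc_n-\alpha .
\end{equation}
In particular, $S$ vanishes outside the columns in $V$. Call row $r$ \emph{full} if $T_{rj}=1$ for all $j\in V$.

Suppose first that some full row has $\alpha_r\ge2$. By \eqref{eq:cT}, this row of $S$ is a nonzero multiple of $\chi_V$, so $\chi_V\in\spn(y,v)$. The restriction of every row of $T$ to $V$ then lies in $\spn(y,v)$. A space of dimension at most two that contains the constant vectors has at most two nonconstant binary vectors, and these are complementary. So $T$ has at most two distinct columns in $V$. Its other columns are $c_n$ or $0$. Thus $\rkbin(T)\le3$, and $\rkbin(X)\le(n-1)+3$.

Now suppose that $\alpha_r\le1$ on every full row. Let $\Pi_1$ be the set of vectors $u'$ with entries in $[0,1]$ that vanish outside the full rows. Let $\Pi_2$ be the set of vectors $v'$ with $0\le v'\le\chi_V$ and $\alpha(\chi_V-v')^\top\le T$. These are rational polytopes, and $(u,v)\in\Pi_1\times\Pi_2$ by \eqref{eq:cT}. By \eqref{eq:cS}, Lemma \ref{lem:bilinear} applies to $\mu(\Pi_1)$ and $\Pi_2$. Together with (F1), it gives a rational pair $(u',v')\in\Pi_1\times\Pi_2$ with $\rk(S-\mu(u')v'^\top)\le1$. The rational matrix
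\[
Y'=T-\alpha(\chi_V-v')^\top-u'v'^\top=\bigl(S-\mu(u')v'^\top\bigr)+c_n(b_n-u'_nv')^\top
\]
has rank at most two. Its rows that are not full are nonnegative by the definitions of $\Pi_1$ and $\Pi_2$. Its full rows are nonnegative because $\alpha_r(1-v'_j)+u'_rv'_j\le1$ for $j\in V$. By (F2), $\rkq(Y')\le2$. Finally,
\[
X=\sum_{i<n}c_i(b_i-a_iv')^\top+u'v'^\top+Y'
\]
gives $\rkq(X)\le(n-1)+1+2$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{abrahamsen}
Mikkel Abrahamsen, Anna Adamaszek, and Tillmann Miltzow.
\newblock The art gallery problem is $\exists\R$-complete.
\newblock In {\em Proceedings of the 50th ACM Symposium on Theory of Computing}, 2018. Numbering as in arXiv:1704.06969.

\bibitem{chistikov}
Dmitry Chistikov, Stefan Kiefer, Ines Maru\v{s}i\'c, Mahsa Shirmohammadi, and James Worrell.
\newblock Nonnegative matrix factorization requires irrationality.
\newblock {\em SIAM Journal on Applied Algebra and Geometry}, 1(1):285--307, 2017.

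\bibitem{cohen}
Joel~E. Cohen and Uriel~G. Rothblum.
\newblock Nonnegative ranks, decompositions, and factorizations of nonnegative matrices.
\newblock {\em Linear Algebra and its Applications}, 190:149--168, 1993.

\bibitem{desantis}
Derek DeSantis, Erik Skau, Duc~P. Truong, and Boian Alexandrov.
\newblock Factorization of binary matrices: rank relations, uniqueness and model selection of Boolean decomposition.
\newblock {\em ACM Transactions on Knowledge Discovery from Data}, 16(6):1--24, 2022. Numbering as in arXiv:2012.10496.

\bibitem{kubjas}
Kaie Kubjas, Elina Robeva, and Bernd Sturmfels.
\newblock Fixed points of the EM algorithm and nonnegative rank boundaries.
\newblock {\em Annals of Statistics}, 43(1):422--461, 2015.

\bibitem{parnas}
Michal Parnas.
\newblock Mathematical and computational perspectives on the Boolean and binary rank and their relation to the real rank.
\newblock arXiv:2601.13900, 2026.

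\bibitem{shitov-univ}
Yaroslav Shitov.
\newblock A universality theorem for nonnegative matrix factorizations.
\newblock arXiv:1606.09068, 2016.

\bibitem{shitov-easy}
Yaroslav Shitov.
\newblock The nonnegative rank of a matrix: hard problems, easy solutions.
\newblock {\em SIAM Review}, 59:794--800, 2017.

\bibitem{tam}
Bit-Shun Tam.
\newblock A geometric treatment of generalized inverses and semigroups of nonnegative matrices.
\newblock {\em Linear Algebra and its Applications}, 41:225--272, 1981.

\bibitem{watson}
Thomas Watson.
\newblock Nonnegative rank vs.\ binary rank.
\newblock {\em Chicago Journal of Theoretical Computer Science}, 2016(2):1--13, 2016. Numbering as in arXiv:1603.07779.

\end{thebibliography}

\end{document}
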